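# Local Minima of Linear Networks with Arbitrary Bottlenecks and Skip Connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The square loss of a deep linear network is non-convex, yet all of its local minima are global. This is known for layers stacked in a chain and for parallel sums of chains. Practical architectures are wired differently, with narrow branches and skip connections interleaved at many depths. We settle the question for linear networks on an arbitrary directed acyclic graph, with arbitrary widths and skip connections. For every input matrix and almost every target matrix, all local minima are global and reproduce the fit of a single reduced-rank regression. If the first and last layers are trainable, this holds for every dataset, even when the interior is partly frozen or pruned. In general the exceptional targets cannot be removed. A linear residual network of width $d$ has a spurious local minimum on some dataset if and only if it has at least two blocks and its bottleneck widths sum to less than $d$. The same dichotomy holds for low-rank adaptation of an invertible deep linear network. The proofs rest on perturbations that preserve the network function and on the fact that its minors are affine in each weight.

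## 1 Introduction

Linear networks are a standard model for studying why non-convex training objectives can be benign. Baldi and Hornik [2] showed that the square loss of a network with one hidden layer has no *spurious* local minima, meaning local minima that are not global. Kawaguchi [10] extended this to any depth. Later work removed the assumptions on the data and allowed other losses [15, 19, 25, 26].

These results concern a *chain* of layers or, in [25], parallel chains that meet only at the input and output. Residual networks [7], U-Nets [20] and models fine-tuned by low-rank adaptation (LoRA) [8] have a different structure. They combine *bottlenecks*, which limit the rank of a branch, with *skip connections* or frozen weights that bypass the branch.

Much less is known about such models, even without nonlinearities. Hardt and Ma [6] treat linear residual networks with full-width blocks near the identity. Ham, Fleissner and Ghoshdastidar [5] determine the critical points of one bottleneck with one skip connection, where the skip only shifts the target. With a second block, the input of one branch depends on the weights of another, and shifting the target no longer gives a standard network. Zeng and Lee [24] determine what several low-rank blocks can express, but do not analyze the training loss. To our knowledge, the following question has remained open: *is every local minimum of a linear network global, however its bottlenecks and skip connections are arranged?*

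We show that the answer is yes for almost all targets, but not for all.

1. Section 2 associates with each architecture a single rank $K$ that describes what it can express. At every local minimum, the network satisfies the first-order conditions of a rank-constrained problem. These conditions can fail at other critical points.
2. Section 3.1 proves that, for every graph and almost every target, all local minima of the square loss are global. For a broad family of other losses, they are local minima of the rank-constrained problem.
3. Section 3.2 removes the exceptional targets when the first and last layers are trainable. This extends the theorems of [10, 15, 25] to arbitrary graphs.
4. Section 4 determines exactly which residual architectures admit spurious local minima. They first appear with two blocks of rank one in dimension three.

## 2 Setting

We first define the networks and their losses. We then describe the functions they express and the equations that their local minima satisfy.

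### 2.1 Architectures and Training Objective

A *network* is a finite directed acyclic graph. It has an input node $s$ with no incoming edges and an output node $t\ne s$ with no outgoing edges. Each node $v$ has a width $d_v$, and we put $p=d_s$ and $q=d_t$. An edge $e$ from node $e^-$ to node $e^+$ carries a $d_{e^+}\times d_{e^-}$ matrix. Every node other than $s$ sums the signals arriving on its edges.

An edge is either *frozen* or *trainable*. A *skip connection* is a frozen multiple of the identity. The entries of the trainable matrices $\Theta_e$ are free and unshared, and together they form the parameter $\theta\in\mathbb R^N$.

Let $T_{vu}(\theta)$ be the sum, over all paths from $u$ to $v$, of the product of the matrices along the path, with $T_{uu}=I$. The network computes $W(\theta)=T_{ts}(\theta)$. The maps before and after a trainable edge are
$$A_e=T_{e^-s},\qquad B_e=T_{te^+}.$$
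A superscript $0$ denotes the value at $\theta=0$, which collects the entirely frozen paths. Define
$$\Delta(\theta)=W(\theta)-W^0,\qquad K=\max_\theta\operatorname{rank}\Delta(\theta).$$

**Assumption 2.1** (Lossless Frozen Routes). *For every trainable edge $e$, the matrix $A_e^0$ is zero or injective, and $B_e^0$ is zero or surjective.*

This assumption is in force throughout. It holds automatically when all frozen edges are skip connections, whatever the graph and the widths. It also holds when all edges at the input and output are trainable, whatever is frozen in between.

**Loss Functions.** We minimize $\mathcal L(\theta)=f(W(\theta))$ for a differentiable function $f$. Given inputs $X\in\mathbb R^{p\times n}$ and targets $Y\in\mathbb R^{q\times n}$, the *square loss* is $f(W)=\frac12\|WX-Y\|_F^2$. Up to a constant, it belongs to the family
$$f(W)=\ell_Y(WX),\qquad \ell_Y(Z)=\varphi(Z)-\langle Y,Z\rangle,\tag{1}$$
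where $\varphi$ is a fixed $C^2$ function. The logistic loss with soft labels is another member. We impose no relation between $n$ and the widths.

### 2.2 Expressivity and Stationarity

**Proposition 2.2** (Expressible Functions). *The closure of $\{\Delta(\theta):\theta\in\mathbb R^N\}$ is the set of all $q\times p$ matrices of rank at most $K$. If all edges are trainable, $K$ is the smallest total width of a set of nodes meeting every path from $s$ to $t$, where the set may contain $s$ or $t$.*

For any network, $K$ is the rank of $\Delta(\theta)$ at almost every $\theta$, so one random evaluation determines it.

**Theorem 2.3** (Stationarity at Local Minima). *Let $\theta$ be a local minimum of $\mathcal L$ and let $G=\nabla f(W(\theta))$. Then $G^\top B_e=0$ whenever $A_e^0\neq0$, and $A_eG^\top=0$ whenever $B_e^0\ne0$. In particular,*
$$\Delta(\theta)^\top G=0,\qquad G\,\Delta(\theta)^\top=0.\tag{2}$$

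Both statements are proved in Appendix C.

**Remark 2.4** (Critical Points Are Not Enough). In a plain chain, (2) holds at every critical point. This fails with skip connections. For the scalar network $W=(1+a)(1+b)$, the point $a=b=-1$ is critical for every loss, although $\Delta=-1$ there.

## 3 The Local Minima of General Architectures

Equation (2) leaves two possible obstructions. The network could be stuck at a rank below its capacity. It could also be stuck at a saddle of the rank-constrained problem, if small changes of the weights cannot produce any descent direction.

### 3.1 Arbitrary Graphs and Almost Every Target

Let $\rho=\operatorname{rank}X$, and let
$$\mathcal R=\{(W^0+D)X:\operatorname{rank}D\le K\}$$
be the set of fitted values of the rank-constrained model.

**Theorem 3.1** (No Additional Local Minima). *Fix a network, an input matrix $X$ and a function $\varphi$ as in (1). For Lebesgue-almost every $Y$, every local minimum $\theta$ of $\mathcal L$ has the following properties.*

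1. *The matrix $\Delta(\theta)X$ has rank $\min(K,\rho)$.*
2. *The fit $W(\theta)X$ is a local minimum of $\ell_Y$ on $\mathcal R$.*

Write $[M]_K$ for a best approximation of $M$ of rank at most $K$.

**Corollary 3.2** (Square Loss). *For every network, every $X$ and almost every $Y$, the square loss attains its minimum, and all of its local minima are global. They all satisfy*
$$W(\theta)X=W^0X+\big[(Y-W^0X)X^\dagger X\big]_K.\tag{3}$$

The proofs are in Appendix D.2.

**Remark 3.3** (Convex Losses). If $K\ge\min(q,\rho)$, then $\mathcal R$ is an affine space. For any convex $\varphi$ and almost every $Y$, all local minima are then global.

**Remark 3.4** (Comparison with [5]). For one bottleneck and one skip connection, (3) is the fit of the global minimizer in [5], which subtracts the skip from the target and truncates the singular value decomposition. Corollary 3.2 shows that this description applies to every local minimum on every graph.

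**Escaping a Rank-Deficient Point.** Raising the rank may require changing many weights at once, so the Hessian need not reveal a descent direction. However, changing one weight changes $W$ by a matrix of rank at most one. Every minor of $\Delta X$ is therefore affine in each weight. At a zero of such a polynomial, its leading Taylor term takes both signs, whatever its degree. The proof turns this sign change into a decrease of the loss.

### 3.2 Trainable End Layers and Every Dataset

Consider the undirected graph formed by the frozen edges. Call a network *separated* if $s$ and $t$ lie in different components of this graph, and all edges in those two components are skip connections. In particular, a network is separated if all edges at $s$ and $t$ are trainable.

**Theorem 3.5** (Separated Networks). *Let the network be separated, let $f$ be differentiable, and let $\theta$ be a local minimum of $\mathcal L$. Then either $\nabla f(W(\theta))=0$, or $W(\theta)$ has rank $K$ and is a local minimum of $f$ among matrices of rank at most $K$. Consequently, all local minima are global in each of the following cases.*

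1. *The loss is the square loss, with arbitrary $X$ and $Y$.*
2. *The function $f$ is convex and $K=\min(p,q)$.*

The proof is in Appendix D.3.

**Remark 3.6** (Pruning and Freezing). Each hidden neuron can be treated as a node of width one. Thus, if the first and last layers of a chain are dense and trainable, deleting or freezing any set of the other weights creates no spurious local minimum of the square loss.

## 4 Explaining the Exceptional Targets in Residual Networks

We now ask whether "almost every" is needed in Corollary 3.2. The basic network that is not separated is the residual network
$$W(\theta)=(I+U_LV_L)\cdots(I+U_1V_1),\qquad U_l\in\mathbb R^{d\times k_l},\quad V_l\in\mathbb R^{k_l\times d}.\tag{4}$$
Assume $k_l\ge1$ and put $\kappa=\sum_lk_l$. Then $K=\min(d,\kappa)$.

**Theorem 4.1** (Dichotomy for Residual Networks). *The square loss of (4) has a spurious local minimum on some dataset if and only if $L\ge2$ and $\kappa<d$. More precisely:*

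1. *If $\kappa\ge d$, then for every differentiable $f$, every local minimum satisfies $\nabla f(W(\theta))=0$.*
2. *A local minimum of the square loss is global whenever the first $L-1$ blocks are invertible there.*
3. *If $L\ge2$ and $\kappa<d$, then for every $\beta>1$ there are $X,Y\in\mathbb R^{d\times d}$, with $X$ invertible, for which the square loss has infimum $1/2$ and a local minimum of value $\beta^2/2$.*

The proof is in Appendix E. The smallest instance has $d=3$ and $k_1=k_2=1$. For
$$X=\begin{pmatrix}4&0&0\\0&1&0\\-2&0&1\end{pmatrix},\qquad Y=\begin{pmatrix}0&0&0\\0&0&0\\-2&0&-1\end{pmatrix},$$
the weights $U_l=-e_l$, $V_l=e_l^\top$ form a local minimum with loss $2$, while the infimum is $1/2$.

In this example the first block erases coordinate $1$ and the second erases coordinate $2$. A nearby network can therefore pass very little signal from input coordinate $1$ to output coordinate $2$. The data are chosen so that every descent direction of the rank-constrained problem needs this route.

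**Corollary 4.2** (Low-Rank Adaptation). *Let $M_1,\dots,M_L$ be frozen invertible $d\times d$ matrices. Corollary 3.2 and Theorem 4.1 hold for $W=(M_L+U_LV_L)\cdots(M_1+U_1V_1)$.*

## 5 Discussion

**Depth and Skip Connections Together.** In a plain chain, depth creates no spurious local minima [19, 25]. Theorem 4.1 shows that this principle fails for residual networks. Placing the branches of (4) in parallel gives a one-block network with no spurious minima, and its function class has the same closure. Placing them in series can create spurious minima, though only for a null set of targets.

**The Role of Assumption 2.1.** Frozen routes that discard part of the signal can cause spurious minima on an open set of targets. Consider the network $y_1=ax_1$, $y_2=b(x_2+y_1)$, with $X=I$ and $Y=2e_2e_1^\top$. Then $2\mathcal L=a^2+b^2+(ab-2)^2$, which has nondegenerate minima at $\pm(1,1)$. Both persist under small changes of $Y$. Raising $Y_{11}$ to $\epsilon$ changes their losses by $\mp\epsilon+O(\epsilon^2)$, so one becomes spurious and stays spurious for nearby targets.

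**The Role of Unshared Weights.** For $W=uw^2v$ and $X=1$, the point $(u,w,v)=(1,0,1)$ is a spurious local minimum for every $Y<0$. Here $W$ is not affine in $w$, and the sign change used in our proofs is lost.

**Limitations & Open Questions.** Our theorems exclude local minima but do not show that gradient descent converges, since saddles can have high order and sublevel sets can be unbounded. We have also decided whether exceptional targets exist only for separated networks and for (4). A criterion for all graphs remains open.

# Appendix

Appendix A reviews related work, and Appendix B collects standard tools. Appendices C, D and E contain the proofs for Sections 2, 3 and 4.

## A Related Works

**Landscapes of Linear Networks.** The closest result is due to Zhang [25], who proves that spurious local minima of chains have full rank and also treats parallel chains. Theorem 3.5 extends this to arbitrary graphs. The technique of perturbing a local minimum while fixing the network function comes from Laurent and von Brecht [15] and from [25]. Trager, Kohn and Bruna [22] distinguish critical points of the function class from those caused by the parametrization, and [1] classifies the saddles of chains at second order. A parametrization preserves local minima for all continuous losses exactly where it is open [17]. Ours is not open everywhere, as Lemma E.1 shows. Spurious minima are known for sparse networks [18] and for linear convolutional networks [14].

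**Skip Connections and Low-Rank Adaptation.** For nonlinear residual networks, [11, 21, 23] compare local minima with linear predictors or with regression on learned features, and [27] studies skip connections for planar features. Landscape results for LoRA use a linearized model [9] or restricted strong convexity together with weight decay [12]. Corollary 4.2 keeps the interaction between layers and allows any ranks, but is limited to linear networks. For that model, Proposition 2.2 is essentially the expressivity result of [24].

**Ranks of Transfer Matrices.** The cut formula in Proposition 2.2 is a familiar consequence of Menger's theorem, as in network coding [13]. That minors are affine in each free entry is a basic tool in maximum-rank matrix completion [4]. We use it to control the sign of a change in the loss.

## B Notation and Background

Let $\mathcal M_k$ be the manifold of matrices of rank exactly $k$, with the size clear from context. Its normal space at $Z$ is $\{G:Z^\top G=0,\ GZ^\top=0\}$. Matrix norms and inner products are Frobenius, and *null* means of Lebesgue measure zero.

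We use the following standard facts.

- A set defined by polynomial equations, inequalities and real quantifiers is semialgebraic. Every semialgebraic set is a finite disjoint union of smooth semialgebraic submanifolds. In particular, it is measurable, and it is null if its interior is empty [3, Chapter 2].
- The critical values of a smooth map between manifolds form a null set (Sard's theorem [16, Chapter 6]).
- A $C^1$ map from an open subset of $\mathbb R^m$ to $\mathbb R^m$ sends null sets to null sets, because it is locally Lipschitz.

The next lemma is the classical argument of [2].

**Lemma B.1** (Low-Rank Approximation). *A local minimum $Z$ of $\|Z-M\|^2$ on $\mathcal M_k$ is a best approximation of $M$ of rank at most $k$.*

*Proof.* The residual $M-Z$ is normal to $\mathcal M_k$. Hence singular value decompositions of $Z$ and $M-Z$ combine into one of $M$. Suppose that $Z$ has a term $\alpha uv^\top$ and $M-Z$ has a term $\alpha'u'v'^\top$, with $\alpha'>\alpha>0$. In $Z$, replace $u$ by $u\cos\epsilon+u'\sin\epsilon$ and $v$ by $v\cos\epsilon+v'\sin\epsilon$. This preserves the rank and norm of $Z$ and raises $\langle Z,M\rangle$ by $\alpha(\alpha'-\alpha)\sin^2\epsilon$, a contradiction. Thus $Z$ carries the $k$ largest singular values, and the Eckart–Young theorem applies. $\square$

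## C Proofs for Section 2

A path uses each edge at most once. Replacing $\Theta_e$ by $\Theta_e+E$ therefore changes $T_{vu}$ by exactly
$$T_{ve^+}\,E\,T_{e^-u}.\tag{5}$$
Sorting paths by their first trainable edge, or by their last, gives
$$T_{vs}-T_{vs}^0=\sum_eT_{ve^+}\Theta_eA_e^0=\sum_eT^0_{ve^+}\Theta_eA_e,\tag{6}$$
where the sums run over trainable edges. Reversing all edges and transposing all matrices gives the *transposed network*. It computes $W^\top$ and again satisfies Assumption 2.1.

### C.1 Proof of Proposition 2.2

Fix $\theta$. For $Q\in\mathbb R^{p\times p}$, put $A_e^Q=A_e^0+(A_e-A_e^0)Q$. If $A_e^0\ne0$, then $\det((A_e^Q)^\top A_e^Q)$ is a polynomial in $Q$ that is nonzero at $Q=0$. So all these matrices are injective for a dense set of $Q$. For such $Q$, define
$$\Theta_e'=\begin{cases}\Theta_eA_eQ\,(A_e^Q)^\dagger&\text{if }A_e^0\ne0,\\ \Theta_e&\text{if }A_e^0=0.\end{cases}$$
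In both cases $\Theta'_eA_e^Q=\Theta_eA_eQ$. By the last expression in (6) and induction along a topological order, $A_e(\theta')=A_e^Q$ for all $e$, and $\Delta(\theta')=\Delta(\theta)Q$.

The closure of the image of $\Delta$ is therefore stable under right multiplication by any square matrix. The transposed network gives the same for left multiplication. The closure contains a matrix of rank $K$ and none of larger rank, so it consists of all matrices of rank at most $K$.

Now let all edges be trainable, and let $c$ be the smallest total width of a set of nodes meeting every path. Sorting paths by their first node in this set shows that $K\le c$.

For the converse, expand each node into its neurons and each edge into a complete bipartite graph. If a set of neurons meets every input–output path, then the nodes that it contains entirely meet every path of the original graph. Such a set has at least $c$ neurons. Menger's theorem then gives $c$ vertex-disjoint paths from input neurons to output neurons. Weight one on these paths and zero elsewhere gives $\operatorname{rank}W=c$. $\square$

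### C.2 Proof of Theorem 2.3

Choose an open ball around $\theta$ on which $\theta$ minimizes $\mathcal L$. Let $\mathcal Z$ be the set of points in this ball with the same matrix $W$. Every point of $\mathcal Z$ is a local minimum with the same $G$. By (5), it satisfies
$$A_eG^\top B_e=0\quad\text{for every trainable }e.\tag{7}$$

Suppose that some edge $e$ has $A_e^0\ne0$ and $G^\top B_e\neq0$ at some point of $\mathcal Z$. Choose such an edge whose tail is earliest in a topological order, and work at that point.

By (7), $A_e$ is not injective, so $\operatorname{rank}A_e<p=\operatorname{rank}A_e^0$. Hence there is a vector $w$ with
$$w^\top A_e=0,\qquad w^\top A_e^0\ne0.$$
Apply the first identity in (6) with $v=e^-$ and multiply by $w^\top$. This yields a trainable edge $e'$ with $A_{e'}^0\ne0$ and $w^\top T_{e^-e'^+}\ne0$. In particular, the tail of $e'$ comes strictly before that of $e$.

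Choose $z$ with $G^\top B_ez\ne0$, and add $\epsilon zw^\top$ to $\Theta_e$. By (5), $W$ is unchanged, so the new point lies in $\mathcal Z$ for small $\epsilon\neq0$. However, $G^\top B_{e'}$ changes by
$$\epsilon\,(G^\top B_ez)(w^\top T_{e^-e'^+})\ne0.$$
It is therefore nonzero at one of the two points, contradicting the choice of $e$.

This proves the first claim, and the transposed network gives the second. Finally, (6) gives $\Delta=\sum_eB_e\Theta_eA_e^0=\sum_eB_e^0\Theta_eA_e$, which implies (2). $\square$

## D Proofs for Section 3

### D.1 The Leading Term of a Schur Complement

A *chart of order $k$* is a choice of $k$ rows and $k$ columns. We write matrices in the corresponding blocks and let $\Omega=\{Z:\det Z_{11}\ne0\}$. On $\Omega$, define
$$\tau(Z)=(Z_{11},Z_{12},Z_{21}),\qquad S(Z)=Z_{22}-Z_{21}Z_{11}^{-1}Z_{12}.$$
Then $\operatorname{rank}Z=k+\operatorname{rank}S(Z)$. Let $\iota(\tau)$ be the unique matrix of rank $k$ with the three blocks $\tau$, so that
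$$Z=\iota(\tau(Z))+\operatorname{diag}(0,S(Z)).\tag{8}$$
For $k=0$, the coordinate $\tau$ ranges over a single point and $S(Z)=Z$.

Let $F(\theta)=\Delta(\theta)\bar X$ for a fixed matrix $\bar X$, and let $k_*=\max_\theta\operatorname{rank}F(\theta)$.

**Lemma D.1** (Sign Change). *Suppose that $F(\theta)\in\Omega$ has rank $k<k_*$. There are an integer $\nu(\theta)\in\{1,\dots,N\}$ and a nonzero matrix-valued homogeneous polynomial $S_\theta$ of degree $\nu(\theta)$ such that*
$$S(F(\theta+h))=S_\theta(h)+O(\|h\|^{\nu(\theta)+1}).$$
*For every matrix $H$, the polynomial $\langle H,S_\theta(\cdot)\rangle$ either vanishes identically or takes a negative value.*

*Proof.* By (5), changing one scalar weight moves $F$ along a fixed matrix of rank at most one. Every minor of $F$ is thus affine in each scalar weight.

Each entry of $S\circ F$ is a minor of order $k+1$ divided by $\det F_{11}$. These minors vanish at $\theta$. They do not all vanish identically, since otherwise $F$ would have rank $k$ on an open set, and hence rank at most $k$ everywhere. Let $\nu$ be the lowest degree occurring in their expansions at $\theta$. Their parts of degree $\nu$, divided by $\det F_{11}(\theta)$, form $S_\theta$.

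Every monomial of $\langle H,S_\theta(h)\rangle$ is a product of $\nu$ distinct coordinates of $h$. If one has a nonzero coefficient, set all coordinates outside it to zero. This monomial is then the only one left, and a choice of signs makes it negative. $\square$

### D.2 Proofs of Theorem 3.1 and Corollary 3.2

**Step 1: Reduction.** The case $\rho=0$ is trivial. Otherwise write $X=\bar XO^\top$, where $O\in\mathbb R^{n\times\rho}$ has orthonormal columns and $\bar X\in\mathbb R^{p\times\rho}$ is injective. Put $F=\Delta\bar X$. Up to a constant, $\mathcal L=g\circ F$, where
$$g(Z)=\psi(Z)-\langle C,Z\rangle,\qquad \psi(Z)=\varphi(W^0X+ZO^\top),\qquad C=YO.$$
The linear map $Y\mapsto C$ is onto, so it suffices to treat almost every $C\in\mathbb R^{q\times\rho}$.

By Proposition 2.2, $k_*=\min(K,\rho)$, and the image of $F$ is dense in the matrices of rank at most $k_*$. The map $Z\mapsto W^0X+ZO^\top$ identifies these matrices with $\mathcal R$.

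We have $\nabla f(W)=\nabla g(F)\bar X^\top$, and $\bar X^\top$ is surjective. At a local minimum, (2) therefore gives
$$F^\top\nabla g(F)=0,\qquad \nabla g(F)F^\top=0.\tag{9}$$
Let $k=\operatorname{rank}F$, and choose a chart of order $k$ with $F=\iota(\tau)$. By (9), the gradient is determined by its lower right block $H$:
$$\nabla g(F)=\mathcal N(\tau,H):=\begin{pmatrix}-F_{11}^{-\top}F_{21}^\top\\ I\end{pmatrix}H\begin{pmatrix}-F_{12}^\top F_{11}^{-\top}& I\end{pmatrix}.$$
Consequently,
$$C=\nabla\psi(\iota(\tau))-\mathcal N(\tau,H).\tag{10}$$
The right side is a $C^1$ function of $(\tau,H)$, which ranges over an open subset of $\mathbb R^{q\rho}$.

**Step 2: The exceptional set.** For each chart of order $k\le k_*$, we define a null set of *bad* pairs $(\tau,H)$ that does not depend on $C$. Let
$$\mathcal V=\{\theta:F(\theta)\in\Omega,\ \operatorname{rank}F(\theta)=k\},$$
and write $\pi=\tau\circ F$, defined on the open set $F^{-1}(\Omega)$.

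If $k=k_*$, then $\mathcal V=F^{-1}(\Omega)$ is open. Call $(\tau,H)$ bad if $\tau$ is a critical value of $\pi$ or lies outside its image. The critical values are null by Sard's theorem. The complement of the image is null because it is semialgebraic with empty interior.

If $k<k_*$, the level sets of $\nu(\theta)$ in $\mathcal V$ are semialgebraic. Partition $\mathcal V$ into finitely many smooth semialgebraic submanifolds $\mathcal A$, on each of which $\nu$ is constant. Put $\mathcal A_\tau=\mathcal A\cap\pi^{-1}(\tau)$. Call $(\tau,H)$ bad if, for some piece $\mathcal A$,

- (a) $\tau$ is a critical value of $\pi|_{\mathcal A}$, or
- (b) $\langle H,S_\theta(\cdot)\rangle\equiv0$ for all $\theta$ in some nonempty relatively open subset of $\mathcal A_\tau$.

The pairs in (a) are null by Sard's theorem. The pairs in (b) form a semialgebraic set. To see that it is null, fix $\tau$ and a countable dense subset of $\mathcal A_\tau$. Condition (b) forces $\langle H,S_\theta(\cdot)\rangle\equiv0$ at one of these countably many points. Since $S_\theta\not\equiv0$, each such condition confines $H$ to a proper linear subspace. Fubini's theorem now applies.

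There are finitely many charts, so the images of all bad pairs under (10) form a null set. Fix $C$ outside it. Let $\theta$ be a local minimum, with $k$, $\tau$ and $H$ as in Step 1. By (10), the pair $(\tau,H)$ is not bad.

**Step 3: The rank is maximal.** Suppose $k<k_*$, and let $\mathcal A$ be the piece containing $\theta$. Since (b) fails, there are points $\theta'\in\mathcal A_\tau$ arbitrarily close to $\theta$ with $\langle H,S_{\theta'}(\cdot)\rangle\not\equiv0$. They satisfy $F(\theta')=\iota(\tau)=F(\theta)$, so we can choose one that is itself a local minimum. Lemma D.1 provides $h$ with
$$\langle H,S_{\theta'}(h)\rangle<0.$$

All partial derivatives of $S\circ F$ of order $\nu-1$ vanish on $\mathcal A$. Differentiating them along a tangent vector $a$ of $\mathcal A$ at $\theta'$ shows that the directional derivative $\partial_aS_{\theta'}$ is the zero polynomial. Hence
$$S_{\theta'}(h+a)=S_{\theta'}(h).$$
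Since (a) fails, $d\pi(\theta')$ is already onto when restricted to these tangent vectors. Adding a suitable $a$ to $h$, we may therefore assume $d\pi(\theta')h=0$.

By the implicit function theorem, there is a smooth curve $\theta_\epsilon=\theta'+\epsilon h+O(\epsilon^2)$ along which $\pi$ is constant. By (8),
$$F(\theta_\epsilon)=F(\theta')+\epsilon^\nu\operatorname{diag}(0,S_{\theta'}(h))+O(\epsilon^{\nu+1}).$$
It follows that
$$\mathcal L(\theta_\epsilon)-\mathcal L(\theta')=\epsilon^\nu\langle H,S_{\theta'}(h)\rangle+o(\epsilon^\nu),$$
which is negative for small $\epsilon>0$. This contradiction proves $k=k_*$.

**Step 4: Local optimality.** Now $\tau$ is a regular value of $\pi$. Thus $F$ maps every neighborhood of $\theta$ to a set containing a neighborhood of $F(\theta)$ in $\mathcal M_{k_*}$. This manifold is open among the matrices of rank at most $k_*$, so $F(\theta)$ is a local minimum of $g$ on that set. This proves Theorem 3.1.

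**Step 5: The square loss.** Here $g(Z)=\frac12\|Z-M\|^2$ up to a constant, with $M=(Y-W^0X)O$. For almost every $Y$, the matrix $M$ has full rank and distinct singular values. Theorem 3.1 and Lemma B.1 then give $F(\theta)=[M]_{k_*}$ at every local minimum, which is (3).

The matrix $[M]_{k_*}$ has rank $k_*$ and satisfies (9). By (10), its pair $(\tau,H)$ is not bad, so it lies in the image of $F$. The minimum is therefore attained. $\square$

### D.3 Proof of Theorem 3.5

A separated network has $W^0=0$. For invertible matrices $P$ and $Q$, set $J_v=Q^{-1}$ on the frozen component of $s$, $J_v=P$ on that of $t$, and $J_v=I$ elsewhere. Multiply the matrix on each edge $e$ by $J_{e^+}$ on the left and by $J_{e^-}^{-1}$ on the right. This leaves the frozen matrices unchanged. It thus defines an invertible linear map $\theta\mapsto(P,Q)\cdot\theta$, continuous in $(P,Q)$, with
$$W((P,Q)\cdot\theta)=PW(\theta)Q.\tag{11}$$

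Let $\theta$ be a local minimum and let $k=\operatorname{rank}W(\theta)$. After one such map and the corresponding change of $f$, we may assume $W(\theta)=\operatorname{diag}(I_k,0)$. For $Z$ near this matrix, define
$$P_Z=\begin{pmatrix}Z_{11}^{-1}&0\\-Z_{21}Z_{11}^{-1}&I\end{pmatrix},\qquad Q_Z=\begin{pmatrix}I&-Z_{11}^{-1}Z_{12}\\0&I\end{pmatrix}.$$
These matrices are near the identity, and $P_ZZQ_Z=\operatorname{diag}(I_k,S(Z))$. By (11), every nearby matrix of rank $k$ is realized by nearby weights. If $k=K$, it follows that $W(\theta)$ is a local minimum of the rank-constrained problem.

Suppose that $k<K$ and $G=\nabla f(W(\theta))\ne0$. By (2), $G=\operatorname{diag}(0,H)$ with $H\ne0$. Apply Lemma D.1 to $F=W$, and pick $h_0$ with $S_\theta(h_0)\ne0$. The polynomial
$$(P_2,Q_2)\mapsto\langle H,P_2S_\theta(h_0)Q_2\rangle$$
is not identically zero, so it is nonzero at pairs arbitrarily close to $(I,I)$. Fix such a pair. Applied to $P_2^\top HQ_2^\top$, the lemma gives $h$ with $\langle H,P_2S_\theta(h)Q_2\rangle<0$.

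Put $Z=W(\theta+\epsilon h)$. Apply (11) to $\theta+\epsilon h$ with $P=\operatorname{diag}(I,P_2)P_Z$ and $Q=Q_Z\operatorname{diag}(I,Q_2)$. The resulting network computes
$$\operatorname{diag}\big(I_k,\ \epsilon^\nu P_2S_\theta(h)Q_2+O(\epsilon^{\nu+1})\big),$$
and so has smaller loss for small $\epsilon>0$. Its weights can be made arbitrarily close to $\theta$ by first choosing $(P_2,Q_2)$ and then $\epsilon$. This contradiction proves the first assertion. Case 2 follows at once, because the rank constraint is then vacuous.

For case 1, assume $K,\rho\ge1$, since otherwise the loss is constant. A point with $G=0$ is a global minimum by convexity. If $G\neq0$, factor $W(\theta)=UV$ with inner dimension $K$. By the first assertion, $(U,V)$ is a local minimum of $\|UV\bar X-YO\|^2$, in the notation of Appendix D.2.

The linear map $V\mapsto V\bar X$ is onto, hence open. So $(U,V\bar X)$ is a local minimum of $(U,V')\mapsto\|UV'-YO\|^2$. Apply the first assertion to this two-layer network. Either $UV\bar X=YO$, or $UV\bar X$ is a local minimum of the distance to $YO$ on $\mathcal M_{\min(K,\rho)}$. In the latter case it is optimal by Lemma B.1. $\square$

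## E Proofs for Section 4

Write $R_l=I+U_lV_l$ and $R_{<l}=R_{l-1}\cdots R_1$, with $R_{<1}=I$. Then
$$R_{<l}=I+\sum_{j<l}U_j\tilde V_j,\qquad W=I+\sum_{l}U_l\tilde V_l,\qquad\text{where }\tilde V_l=V_lR_{<l}.\tag{12}$$
Thus $K\le\min(d,\kappa)$, and diagonal blocks attain this bound.

### E.1 Proof of Theorem 4.1, Parts 1 and 2

**Part 1.** Suppose that $G\neq0$ at a local minimum, and let $x$ be a nonzero column of $G^\top$. Theorem 2.3 gives
$$V_lR_{<l}\,x=0,\qquad G^\top R_L\cdots R_{l+1}U_l=0\qquad\text{for all }l.\tag{13}$$
By induction, $V_lx=0$ and $G^\top U_l=0$ for all $l$. The matrix $(U_1\ \cdots\ U_L)$ therefore has rank less than $d\le\kappa$. Choose vectors $\alpha_l$, not all zero, with $\sum_lU_l\alpha_l=0$. Define
$$x_l=x+\epsilon\sum_{j<l}U_j\alpha_j,\qquad \lambda_l^\top=\frac{x^\top R_L\cdots R_l}{\|x\|^2},\qquad V_l'=V_l+\frac{(\epsilon\alpha_l-V_lx_l)\lambda_l^\top}{\lambda_l^\top x_l}.$$
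Since $\lambda_l^\top x=1$ and $V_lx=0$, we have $V_l'=V_l+O(\epsilon)$.

Replace every $V_l$ by $V_l'$. If an input $h$ satisfies $\lambda_1^\top h=0$, then $\lambda_l^\top R_{<l}h=0$ for all $l$, so its activations are unchanged. For the input $x$, we have $V_l'x_l=\epsilon\alpha_l$. Its new activations are therefore $x_1,\dots,x_{L+1}$, and $x_{L+1}=x=Wx$.

These inputs span $\mathbb R^d$, so $W$ is unchanged. For small $\epsilon\ne0$, the new point is thus a local minimum with the same $G$. It violates the first equation in (13), because some $\epsilon\alpha_l$ is nonzero. Hence $G=0$.

**Part 2.** If $R_1,\dots,R_{L-1}$ are invertible, the map $(U_l,V_l)_l\mapsto(U_l,\tilde V_l)_l$ has the continuous local inverse
$$V_l=\tilde V_l\Big(I+\sum_{j<l}U_j\tilde V_j\Big)^{-1}.$$
By (12), we obtain a local minimum of a two-layer network with hidden width $\kappa$ and target $Y-X$. It is global by Theorem 3.5. This two-layer network expresses every matrix $W-I$ of (4), so the original point is a global minimum too. $\square$

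### E.2 Proof of Theorem 4.1, Part 3

Partition $\{1,\dots,\kappa\}$ into sets $I_l$ of size $k_l$, with $1\in I_1$ and $2\in I_2$. Define $\theta^*$ by letting $V_l^*$ have the rows $e_i^\top$ for $i\in I_l$, and $U_l^*=-(V_l^*)^\top$. Block $l$ then erases the coordinates in $I_l$, and $W^*=\operatorname{diag}(0_\kappa,I_{d-\kappa})$.

**Lemma E.1** (A Blocked Entry). *Let $\delta=W(\theta)-W^*$. As $\theta\to\theta^*$, we have $|\delta_{21}|\le o(1)\|\delta\|$.*

*Proof.* Put $R=R_1$ and $R'=R_L\cdots R_2$, and let $J=\{1,\dots,d\}\setminus I_1$. Let $z$ agree with $e_1$ on $I_1$, and set $z_J=-R_{JJ}^{-1}R_{J1}$. Then $z\to e_1$, and $y=Rz$ is supported on $I_1$.

The first $\kappa$ rows of $W^*$ vanish, so
$$(R'y)_i=(\delta z)_i\qquad\text{for }i\le\kappa.$$
The block of $R'$ indexed by $I_1\times I_1$ tends to the identity. The equations with $i\in I_1$ therefore give $\|y\|=O(\|\delta\|)$. The second row of $R'$ tends to zero, so the equation with $i=2$ gives $|(\delta z)_2|\le o(1)\|\delta\|$. Since $z\to e_1$, the claim follows. $\square$

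Put $m=\kappa+1\le d$. Let $a_i=2\beta$ for $i\le\kappa$ with $i\ne2$, and let $a_i=1$ for all other $i$. Define
$$X=\operatorname{diag}(a_1,\dots,a_d)-\beta e_me_1^\top,\qquad Y=W^*X-\beta e_me_m^\top.$$
Then $X$ is invertible, and
$$F^*:=(W^*-I)X=-\operatorname{diag}(a_1,\dots,a_\kappa,0,\dots,0).$$
The matrix $Y-X=F^*-\beta e_me_m^\top$ has $\kappa+1$ nonzero singular values, the smallest of which is $1$. By Proposition 2.2, the infimum of the loss is $1/2$. On the other hand, $\mathcal L(\theta^*)=\beta^2/2$.

It remains to show that $\theta^*$ is a local minimum. With $D=\delta X$,
$$2\mathcal L(\theta)-\beta^2=\|D\|^2+2\beta D_{mm}.$$
The matrix $F^*+D$ has rank at most $\kappa$, so the Schur complement of its leading $\kappa\times\kappa$ block vanishes. In particular,
$$D_{mm}=-\sum_{i\le\kappa}\frac{D_{mi}D_{im}}{a_i}+O(\|D\|^3).$$
Thus $2\mathcal L(\theta)-\beta^2=\mathcal Q(D)+O(\|D\|^3)$, where
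$$\mathcal Q(D)=\|D\|^2-2\beta D_{m2}D_{2m}-\sum_{i\le\kappa,\ i\ne2}D_{mi}D_{im}.$$

Since $X(e_1+\beta e_m)=a_1e_1$, Lemma E.1 gives
$$|D_{21}+\beta D_{2m}|=a_1|\delta_{21}|\le o(1)\|D\|.\tag{14}$$
On the hyperplane $D_{21}=-\beta D_{2m}$, the entries $D_{21}$, $D_{2m}$ and $D_{m2}$ contribute
$$D_{2m}^2+(D_{m2}-\beta D_{2m})^2$$
to $\mathcal Q$. Each pair $(D_{mi},D_{im})$ in the last sum contributes the positive definite form $u^2+v^2-uv$. All remaining entries contribute their squares.

Hence $\mathcal Q$ is positive definite on this hyperplane. By (14) and compactness of the unit sphere, there is $c>0$ such that $\mathcal Q(D)\ge c\|D\|^2$ for all $\theta$ near $\theta^*$. This dominates the cubic remainder, so $\theta^*$ is a local minimum. $\square$

### E.3 Proof of Corollary 4.2

Put $C_l=M_L\cdots M_{l+1}$, with $C_L=I$. Define $U_l'=C_lU_l$ and $V_l'=V_lC_{l-1}^{-1}$. Then
$$M_l+U_lV_l=C_l^{-1}(I+U_l'V_l')C_{l-1},$$
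and therefore $W=(I+U_L'V_L')\cdots(I+U_1'V_1')\,C_0$. This invertible linear change of parameters turns the model into (4) with inputs $C_0X$, and it preserves the invertibility of each block. $\square$
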